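# How Many Views Does a Kernel Consensus Need? Sharp Rates under an Unknown Interference Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-view kernel consensus estimates the distance between two hidden states by the smallest of $\zeta$ Mahalanobis distances, one per view. Each view is corrupted by an independent $k$-dimensional Itô interference with an unknown bounded drift. We determine how much any other function of these distances can gain. For affine views, the best worst-case error has order $\zeta^{-2/k}$ if $k\le3$, $(\zeta\log\zeta)^{-1/2}$ if $k=4$, and $\zeta^{-3/(k+2)}$ if $k\ge5$. Hence, the minimum is rate-optimal exactly when $k\le3$. The lower bound holds even if all interference coordinates share one time-homogeneous drift, provided that they may start from a fixed point at the earlier sampling time. Smooth non-linear views add a fourth-order term, which is unavoidable. For affine views we also find the rates when the distances among $n\le k+1$ samples are fused jointly. Under arbitrary bounded adapted drifts, each additional sample removes exactly one interference dimension. If the interference coordinates are independent and identically distributed, three samples give error $O(\zeta^{-1/2})$ for every $k$.

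## 1 Introduction

Kernel methods describe a dataset through affinities between pairs of points. When the data is generated by hidden parameters, the useful affinities are those between the parameters. If the parameters follow an Itô process, a local Mahalanobis distance recovers their squared distances up to a fourth-order error [2]. The accuracy of this distance on manifolds is analyzed in [3].

Salhov, Lindenbaum, Aizenbud, Silberschatz, Shkolnisky and Averbuch [1] consider $\zeta$ views of one hidden process, each with its own interference. They ask for a function that turns the $\zeta$ affinities of a pair into its hidden affinity [1, Eq. 2.2]. Their solution takes the smallest distance over the views. It converges as $\zeta\to\infty$, up to the fourth-order error [1, Proposition 3.2]. No rate or lower bound is given there.

Other fusion methods use different information. Alternating diffusion [4] and its relatives [6] use many samples from a few views. Local canonical correlation analysis [5] uses covariances between views. Minimax bounds for the shared subspace of two noisy matrices are given in [7]. These results do not bound what the per-view distances can provide, and our lower bounds do not apply to methods that use such additional information.

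Statistically, the squared hidden distance is the left endpoint of the law of the observed distances. The exceptional rate $(\zeta\log\zeta)^{-1/2}$ appears in Woodroofe's work [8] on location families. Hall [9] improves on the extreme observation by using a growing number of order statistics, and support curves are treated in [10]. Our upper bound follows this idea. Lower bounds for endpoints usually perturb a density freely, which is not possible here: the density must be a $k$-fold convolution produced by a bounded time-homogeneous drift. We therefore construct a drift with a prescribed marginal. The constructions of diffusions with a prescribed marginal in [11, 12] choose the diffusion coefficient, which is fixed in our problem.

We consider two assumptions, which enclose the model of [1]:

1. All interference coordinates are independent copies of one diffusion.
2. Each view has its own bounded adapted drift.

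For pairs, we prove a lower bound in case (1) and attain it in case (2). This determines the worst-case rate in the model of [1]. For three or more samples, the two cases can have different rates, and we determine both.

Section 2 states the problem and the main theorem. Sections 3 and 4 treat cases (1) and (2). Section 5 gives examples, and Section 6 concludes.

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\varphi_t$ for the centered Gaussian density with covariance $tI$, and $\varphi=\varphi_1$.

Fix times $t_0<\dots<t_q$ and unknown points $\boldsymbol\theta_0,\dots,\boldsymbol\theta_q\in\mathbb R^d$, called the consensus. View $l\in\{1,\dots,\zeta\}$ records $\mathbf x_{i,l}=\mathbf f_l(\boldsymbol\theta_i,\boldsymbol\psi_l(t_i))$. The interferences $\boldsymbol\psi_l$ are independent processes in $\mathbb R^k$, where $k$ is known, and
$$d\boldsymbol\psi_l=\mathbf a_l\,dt+d\mathbf B_l$$
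for standard Brownian motions $\mathbf B_l$. As in [1], the law of $\boldsymbol\psi_l(t_0)$ is unrestricted.

**Definition 2.1 (Interference classes).** Fix $a_{\max}>0$.

- In the *common drift* class $\mathcal C$, the $k\zeta$ coordinates are independent and identically distributed solutions of $d\psi=a(\psi)dt+dB$ on $[t_0,t_q]$. The function $a$ is continuous, and $0\le a\le a_{\max}$.
- In the *adapted drift* class $\mathcal A$, each $\mathbf a_l$ is progressively measurable, with coordinates in $[-a_{\max},a_{\max}]$.

The model of [1] allows a separate drift function for each coordinate, so it lies between $\mathcal C$ and $\mathcal A$.

Let $C_{i,l}=J_{i,l}J_{i,l}^T$, where $J_{i,l}$ is the Jacobian of $\mathbf f_l$ at sample $i$. The distance used in [1] is
$$d_l(i,j)=\tfrac12(\mathbf x_{i,l}-\mathbf x_{j,l})^T\big(C_{i,l}^{-1}+C_{j,l}^{-1}\big)(\mathbf x_{i,l}-\mathbf x_{j,l}).$$
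Unless stated otherwise, the $\mathbf f_l$ are invertible and affine. Then
$$d_l(i,j)=\|\boldsymbol\theta_i-\boldsymbol\theta_j\|^2+\|\boldsymbol\psi_l(t_i)-\boldsymbol\psi_l(t_j)\|^2 .$$
By polarization, knowing these distances is equivalent to knowing the $q\times q$ matrices
$$W_l=\Theta+M_l. \tag{2.1}$$
Here $\Theta$ is the Gram matrix of the increments $\boldsymbol\theta_i-\boldsymbol\theta_{i-1}$, and $M_l$ is that of $\boldsymbol\xi_{i,l}=\boldsymbol\psi_l(t_i)-\boldsymbol\psi_l(t_{i-1})$. For $q=1$ we write $d_l=W_l$ and $\Delta=\Theta=\|\boldsymbol\theta_1-\boldsymbol\theta_0\|^2$.

**Definition 2.2 (Rule and rate).** A *rule* is a measurable function $\hat\Theta$ of $W_1,\dots,W_\zeta$. A class has *rate* $\rho(\zeta)$ if both of the following hold.

- Some rule satisfies $\|\hat\Theta-\Theta\|=O_P(\rho)$, uniformly over the class and the consensus.
- There is $c>0$ such that, for all large $\zeta$, every rule has $P(\|\hat\Theta-\Theta\|\ge c\rho)\ge1/4$ for some member of the class and some consensus.

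A Gaussian affinity determines its distance. Thus, for Gaussian kernels, the rules with $q=1$ correspond to the functions sought in [1]. Put
$$\rho_\kappa=\begin{cases}\zeta^{-2/\kappa},&\kappa=1,2,3,\\ (\zeta\log\zeta)^{-1/2},&\kappa=4,\\ \zeta^{-3/(\kappa+2)},&\kappa\ge5.\end{cases}$$

**Theorem 2.1.** *Let the views be affine and let $1\le q\le k$.*

*(a) If $q=1$, every class between $\mathcal C$ and $\mathcal A$ has rate $\rho_k$. The error of $\min_l d_l$ has exact order $\zeta^{-2/k}$.*

*(b) If $q\ge2$, the class $\mathcal A$ has rate $\rho_{k-q+1}$.*

*(c) If $q\ge2$, the class $\mathcal C$ has rate $\min(\rho_{k-q+1},\zeta^{-1/2})$.*

Throughout, $\kappa=k-q+1$. The constants $c,C>0$ may depend on $k$, $a_{\max}$ and the sampling times. By Brownian scaling, we assume $t_q-t_{q-1}=1$.

## 3 Interference with a Common Drift

For the lower bound, we change the drift so that the observed distances look shifted. The first step shows that a bounded drift can produce any small Lipschitz change of the log-density. The proof uses the classical passage from the heat equation to a wave equation, with an expansion in multiple reflections in the manner of Bremmer [13].

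**Proposition 3.1.** *There is an absolute constant $b_0>0$ with the following property. Let $0<b\le b_0$, and let $p(y)=\varphi(y-b)e^{F(y)}$ be a probability density on $\mathbb R$, where $F\in C^1$ and $\|F'\|_\infty\le b/2$. Then there is a continuous $a:\mathbb R\to[0,2b]$ such that the solution of $d\psi=a(\psi)dt+dB$, $\psi(0)=0$, has density $p$ at time $1$.*

*Proof.* Let $a$ be continuous with $\|a\|_\infty\le1/2$. On the quadrant $\alpha,\beta\ge0$, consider
$$R(\alpha,\beta)=a(-\beta)+\int_0^\alpha a(x-\beta)L(x,\beta)\,dx,\qquad L(\alpha,\beta)=-a(\alpha)-\int_0^\beta a(\alpha-x)R(\alpha,x)\,dx .$$
Iteration gives solutions $R=\sum_{n\ge1}R_n$ and $L=\sum_{n\ge1}L_n$, whose $n$th terms are $n$-linear in $a$. For arguments of norm at most one, induction bounds $R_{2j+1}$ and $L_{2j+1}$ by $(\alpha\beta)^j/j!^2$. It bounds $R_{2j+2}$ and $L_{2j+2}$ by the same quantity times $\alpha/(j+1)$ and $\beta/(j+1)$, respectively. Hence, as multilinear forms,
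$$\|R_n(\alpha,\beta)\|\le(1+\alpha)e^{\alpha\beta},\qquad \|L_n(\alpha,\beta)\|\le(1+\beta)e^{\alpha\beta}. \tag{3.1}$$

Let $\int_y$ denote integration in $\beta$ along the half-line $\alpha-\beta=y$ of the quadrant. On this half-line,
$$\varphi_t(\alpha+\beta)=\varphi_t(y)e^{-2\alpha\beta/t},\qquad d(\alpha\beta)=(\alpha+\beta)\,d\beta,\qquad \alpha\beta\ge\min(\alpha,\beta)^2. \tag{3.2}$$
Let $0<t\le1$. If $f$ is $\varphi_t$ or one of its derivatives, put $R[f](y)=\int_yRf(\alpha+\beta)$, and define $L[f]$ in the same way. Parametrize the first integral by $\beta$ and the second by $\alpha$. Differentiation, justified by (3.1) and (3.2), gives for $y\ne0$
$$\partial_yR[f]=aL[f]+R[f']+\mathbf 1_{y<0}\,a f(|y|),\qquad \partial_yL[f]=aR[f]-L[f']+\mathbf 1_{y>0}\,af(|y|),$$
where $a=a(y)$. Therefore, the continuous functions
$$U=\varphi_t+R[\varphi_t]+L[\varphi_t],\qquad V=\varphi_t'+R[\varphi_t']-L[\varphi_t']$$
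satisfy $\partial_yU=aU+V$ and $\partial_yV=2\partial_tU-aV$.

Put $A(y)=\int_0^ya$ and $p_t=e^AU$. The last two identities give the Fokker–Planck equation
$$\partial_tp_t=\tfrac12\partial_y(\partial_yp_t-2ap_t).$$
By (3.1) and (3.2), $U=\varphi_t(1+O(\sqrt t))$ uniformly in $y$. Thus $p_t$ has Gaussian decay and tends to the unit mass at $0$ as $t\to0$. It follows that
$$p_t=\varphi_t-\int_0^t\varphi_{t-s}'*(ap_s)\,ds .$$
The law of $\psi(t)$ solves the same equation. Since $\|\varphi_t'\|_1\le t^{-1/2}$, Gronwall's inequality in total variation shows that $p_t$ is its density.

At $t=1$ we obtain
$$\big(\log(p_1/\varphi)\big)'=2a+\frac{V+yU}{U}=2(a-\mathcal K a),\qquad 
\mathcal Ka(y)=\frac{\int_y(\beta R-\alpha L)e^{-2\alpha\beta}}{1+\int_y(R+L)e^{-2\alpha\beta}}. \tag{3.3}$$
The $n$-linear terms of the numerator and the denominator have norm at most
$$\sup_y\int_y(2+\alpha+\beta+2\alpha\beta)e^{-\alpha\beta},$$
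which is finite by (3.2). Hence, $\mathcal K$ is analytic near $0$ in the space of bounded continuous functions. Its derivative at $0$ is
$$a\mapsto\int_y\big(\beta a(-\beta)+\alpha a(\alpha)\big)e^{-2\alpha\beta},$$
whose norm is at most $\int_y(\alpha+\beta)e^{-2\alpha\beta}=1/2$. Choose $b_0\le1/4$ so that $\mathcal K$ is $3/4$-Lipschitz on $\|a\|_\infty\le2b_0$.

The constant drift $b$ produces $\varphi(y-b)$, so (3.3) gives $\mathcal Kb=b/2$. Consequently, $a\mapsto\mathcal Ka+(b+F')/2$ is a contraction of the ball $\|a-b\|_\infty\le b$ into itself. At its fixed point, $(\log(p_1/\varphi))'=b+F'$. Both $p_1$ and $p$ integrate to one, so they are equal. ∎

Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$ be the squared Hellinger distance. We use Le Cam's two-point bound. If two one-view laws satisfy $H^2\le1/(4\zeta)$, then their $\zeta$-fold products are at total variation distance at most $1/2$. If their parameters are $\delta$ apart, every rule errs by at least $\delta/2$, with probability at least $1/4$, under one of them.

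**Proposition 3.2.** *Let $q=1$. For a sufficiently small constant $\eta>0$ and all large $\zeta$, put $\delta=\eta\rho_k$. There are two members of $\mathcal C$, both started at $0$ at time $t_0$, with increments $\boldsymbol\xi$ and $\tilde{\boldsymbol\xi}$, such that the laws of $\delta+\|\boldsymbol\xi\|^2$ and $\|\tilde{\boldsymbol\xi}\|^2$ satisfy $H^2\le1/(4\zeta)$.*

*Proof.* Under a constant drift $b\ge0$, the variable $\|\boldsymbol\xi\|^2$ has the non-central chi-square density
$$g_k(u)=c\,u^{k/2-1}e^{-u/2}\sum_{j\ge0}\frac{(kb^2u/4)^j}{j!\,\Gamma(j+k/2)},\qquad u>0 .$$
Each derivative of the series is at most a constant times the series. Hence,
$$|g_k^{(n)}(u)|\le C_n(1+u^{-n})g_k(u),\qquad g_k(u-x)\asymp g_k(u)\quad\text{for }0\le x\le\min(1,u/2). \tag{3.4}$$
Splitting the Hellinger integral at $2\delta$ gives, for every small $\delta$,
$$H^2\big(g_k,g_k(\cdot-\delta)\big)\le C\delta^{k/2}+\delta^2\int_\delta^\infty\big|(\sqrt{g_k})'\big|^2\le C\begin{cases}\delta^{k/2},&k\le3,\\ \delta^2\log(1/\delta),&k=4,\\ \delta^2,&k\ge5.\end{cases} \tag{3.5}$$
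For $k\le4$ this proves the claim, with both drifts equal to zero.

Let $k\ge5$. The first drift is the constant $b=\min(b_0,a_{\max}/2)$. Put $h=\zeta^{-2/(k+2)}$, so that $\delta=\eta h^{3/2}$.

*Step 1: a measure that imitates a shift.* Fix a smooth function $\chi$ supported in $(1,2)$ such that $\int P\chi=P(0)$ for all polynomials $P$ of degree at most $k$. Let $\chi_h=h^{-1}\chi(\cdot/h)$, let $\epsilon_x$ be the unit mass at $x$, and put
$$w(x)=\chi_h(x-\delta/k)-\chi_h(x),\qquad \mu=\epsilon_0+w(x)\,dx .$$
For these polynomials, $\int P\,d\mu=P(\delta/k)$. Hence,
$$\int P\,d\mu^{*k}=P(\delta). \tag{3.6}$$
The function $w$ is supported in $[h,3h]$, and $|w^{(n)}|\le C_n\delta h^{-2-n}$. Its primitive $\bar w$ is supported in the same interval, and $\|\bar w\|_1\le C\delta$.

*Step 2: realization by a drift.* Put $r=(g_1*w)/g_1$. We claim that
$$|r(u)|\le C\delta/h,\qquad \sqrt u\,|r'(u)|\le C\delta h^{-3/2}=C\eta. \tag{3.7}$$
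For $u\le h$ we have $r=0$. For $h\le u\le6h$, the claim follows from $g_1\asymp h^{-1/2}$, $|g_1'/g_1|\le C/h$ and $|g_1*w^{(n)}|\le C\delta h^{-3/2-n}$ for $n=0,1$.

For $u\ge6h$, write
$$\lambda(u)=\log g_1(u)=\text{const}-\tfrac12\log u-\tfrac u2+\log\cosh(b\sqrt u).$$
Then $|\lambda'|\le C(1+u^{-1})$, $|\lambda''|\le C(u^{-2}+u^{-3/2})$, and
$$r(u)=\int\bar w(x)\,\lambda'(u-x)\,e^{\lambda(u-x)-\lambda(u)}dx .$$
The exponential is bounded by (3.4), so $|r|\le C\delta(1+u^{-1})$. Differentiation in $u$ replaces the factor $\lambda'(u-x)$ by
$$\lambda''(u-x)+\lambda'(u-x)\big(\lambda'(u-x)-\lambda'(u)\big).$$
This is $O(u^{-2}+u^{-3/2})$, because $x(1+u^{-1})$ is bounded. This proves (3.7).

For small $\eta$, the function $p(y)=\varphi(y-b)(1+r(y^2))$ is positive. Its integral is $\int g_1*\mu=1$. By (3.7), it satisfies the hypothesis of Proposition 3.1, which supplies the second drift. Each squared coordinate of $\tilde{\boldsymbol\xi}$ has density $g_1*\mu$, so $\|\tilde{\boldsymbol\xi}\|^2$ has density $g_k*\mu^{*k}$.

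*Step 3: the Hellinger distance.* Write $\mu^{*k}=\epsilon_0+w_k\,dx$. Then $w_k$ is supported in $[h,3kh]$, and $\|w_k\|_1\le C\delta/h$. On $[0,6kh]$, compare each of the two densities with $g_k$. The contribution of this interval to $H^2$ is at most
$$2\delta^2\int_0^{6kh}\big|(\sqrt{g_k})'\big|^2+2\int_h^{6kh}\frac{(g_k*w_k)^2}{g_k}\le C\delta^2h^{k/2-2},$$
where we used $k>4$.

On $[6kh,\infty)$, the densities differ by $g_k*\nu$, where $\nu=\mu^{*k}-\epsilon_\delta$. By (3.6), $\nu$ annihilates the polynomials of degree less than $k$. Also, $\int x^k\,d|\nu|\le C\delta h^{k-1}$. Taylor's formula and (3.4) give
$$|g_k*\nu(u)|\le C\delta h^{k-1}(1+u^{-k})g_k(u).$$
Since $g_k(u-\delta)\asymp g_k(u)$ on this half-line, its contribution is at most
$$C\delta^2h^{2k-2}\int_{6kh}^\infty(1+u^{-2k})g_k\,du\le C\delta^2h^{k/2-2}.$$
Altogether, $H^2\le C\eta^2h^{(k+2)/2}=C\eta^2/\zeta$. ∎

Proposition 3.2 gives the lower bound in Theorem 2.1(a). For any $\Delta_0\ge0$, combine the first drift with $\Delta=\Delta_0+\delta$ and the second drift with $\Delta=\Delta_0$.

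A third sample changes the problem. Each coordinate then contributes a $2\times2$ matrix of rank one, and this constraint exposes a shift.

**Proposition 3.3.** *If $q\ge2$, some rule has error $O_P(\zeta^{-1/2})$ uniformly over $\mathcal C$.*

*Proof.* Every pair of samples belongs to a triple, so it suffices to treat $q=2$. Identify symmetric $2\times2$ matrices with vectors in $\mathbb R^3$. Write $\det X=X^TQX$, where $Q$ is symmetric and invertible. A tilde will denote subtraction of the mean.

Let $Z\in\mathbb R^2$ hold the two increments of one coordinate, and let $Y=ZZ^T$. Then
$$0=\det Y=\det(EY)+2\tilde Y^TQ\,EY+\det\tilde Y .$$
Multiplying by $\tilde Y$ and taking expectations gives
$$2\operatorname{Cov}(Y)\,Q\,EY=-E[\tilde Y\det\tilde Y].$$
The matrix $W=W_l$ is $\Theta$ plus $k$ independent copies of $Y$. Second and third central moments add over independent summands. Therefore,
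$$\Theta=EW+\frac k2\,Q^{-1}\operatorname{Cov}(W)^{-1}E[\tilde W\det\tilde W], \tag{3.8}$$
provided that the covariance is invertible.

Let $P_0$ be the Gaussian law of $Z$ under zero drift. There is $c>0$ such that $P_0(|Z^TXZ-m|>c)\ge1/2$ for all $m\in\mathbb R$ and all symmetric $X$ of norm one. Girsanov's theorem and the Cauchy–Schwarz inequality give $P_0(S)\le C\,P(Z\in S)^{1/2}$ for every Borel set $S$. Hence, $\operatorname{Cov}(W)$ is uniformly positive definite over $\mathcal C$.

Every moment of $\tilde W$ is uniformly bounded, because the drift is bounded. Replacing the moments in (3.8) by their empirical values over the views gives error $O_P(\zeta^{-1/2})$. ∎

## 4 Interference with an Adapted Drift

In this section, we attain the rate $\rho_\kappa$ throughout $\mathcal A$. We first record the regularity that a bounded drift leaves in an increment. Two-sided density bounds of this kind are known; see, for example, [14]. We include a proof of the form we need.

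**Proposition 4.1.** *Let $Z_t=\int_0^t\mathbf a\,ds+\mathbf B_t$ in $\mathbb R^k$, where $\mathbf a$ is progressively measurable and $\|\mathbf a\|\le K$. Then $Z_1$ has a continuous density $p\le C$, which has a positive lower bound on each ball, and*
$$|p(\mathbf z+\mathbf y)+p(\mathbf z-\mathbf y)-2p(\mathbf z)|\le C\|\mathbf y\|. \tag{4.1}$$
*The constants depend only on $k$, $K$ and, for the lower bound, the ball.*

*Proof.* For $0<\tau\le2$, put $m=(\|\mathbf x\|^2+\tau)^{1/2}$, $F=\pm(Km+K'\sqrt\tau)$ and $u_\pm(\tau,\mathbf x)=\varphi_\tau(\mathbf x)e^F$. Then
$$\frac{(-\partial_\tau+\frac12\nabla^2+\mathbf a\cdot\nabla)u_\pm}{u_\pm}=-\partial_\tau F+\Big[\tfrac12\nabla^2F+\tfrac12\|\nabla F\|^2+\mathbf a\cdot\nabla F\Big]-\frac{\mathbf x}{\tau}\cdot(\nabla F+\mathbf a).$$
The bracket is $O(\tau^{-1/2})$, independently of $K'$. For the plus sign, the first term is at most $-K'/(2\sqrt\tau)$. The last term is at most $K/\sqrt\tau$, since $\|\mathbf x\|^2/m=m-\tau/m$. For the minus sign, the opposite bounds hold.

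For large $K'$, Itô's formula shows that $u_+(s-t+\epsilon,Z_t-\mathbf z)$ is a bounded supermartingale in $t\in[0,s]$. The corresponding process for $u_-$ is a bounded submartingale. Using $u_-\le\varphi_\tau\le u_+$ and letting $\epsilon\to0$, we find that $Z_s$ has a density with
$$u_-(s,\cdot)\le p_s\le u_+(s,\cdot),\qquad 0<s\le1 .$$

Let $\bar{\mathbf a}_s(\mathbf z)=E[\mathbf a_s\mid Z_s=\mathbf z]$. Itô's formula also gives
$$p=\varphi_1-\int_0^1\nabla\varphi_{1-s}*(\bar{\mathbf a}_sp_s)\,ds .$$
The term $\varphi_1$ and the integral over $s\le1/2$ are uniformly Lipschitz. For $s\ge1/2$, the density $p_s$ is bounded, so the remaining integral is continuous. The second difference of $\nabla\varphi_\tau$ with step $\mathbf y$ has $L^1$ norm at most $C\min(\tau^{-1/2},\|\mathbf y\|^2\tau^{-3/2})$. Integration in $\tau$ gives (4.1). ∎

Let $M$ be a symmetric $q\times q$ matrix whose leading $(q-1)\times(q-1)$ block $M'$ is positive definite. Let $(\mathbf m,M_{qq})$ be its last column. Define
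$$\mathbf v'=-M'^{-1}\mathbf m,\qquad \mathbf v=(\mathbf v',1),\qquad s=\mathbf v^TM\mathbf v,\qquad \gamma=(M',\mathbf v').$$
Thus $s$ is the Schur complement of $M'$, and its derivative in a direction $X$ is $\mathbf v^TX\mathbf v$. A subscript $l$ denotes these quantities at $M=M_l$. Let
$$\mathcal U=\{\gamma:\ \tfrac12I\preceq M'\preceq2I,\ \|\mathbf v'\|\le1\}.$$
For $q=1$, the set $\mathcal U$ is a point, $\mathbf v=1$ and $s=M$.

**Proposition 4.2.** *Uniformly over $\mathcal A$ and $l$, the law of $(\gamma_l,s_l)$ on $\mathcal U\times(0,1)$ is*
$$s^{\kappa/2-1}\big(1+O(\sqrt s)\big)\,\pi_l(d\gamma)\,ds,\qquad c\pi\le\pi_l\le C\pi, \tag{4.2}$$
*where $\pi$ is a fixed finite measure that charges every nonempty open subset of $\mathcal U$.*

*Proof.* Omit the index $l$ and condition on the past at $t_{q-1}$. Write $\boldsymbol\xi_q=\mathbf z+\mathbf y$, where $\mathbf z$ lies in the span of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{q-1}$ and $\mathbf y$ lies in its $\kappa$-dimensional orthogonal complement. Then $s=\|\mathbf y\|^2$. The variable $\gamma$ depends only on $(\boldsymbol\xi_1,\dots,\boldsymbol\xi_{q-1},\mathbf z)$, and these vectors are bounded when $\gamma\in\mathcal U$.

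Let $p$ be the conditional density of $\boldsymbol\xi_q$. By Proposition 4.1, the average of $p(\mathbf z+\mathbf y)$ over $\|\mathbf y\|^2=s$ is $p(\mathbf z)(1+O(\sqrt s))$. Polar coordinates give the form (4.2).

Applying Proposition 4.1 to successive increments bounds the joint density of $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{q-1}$ above and below on bounded sets. We may therefore take for $\pi$ the image of Lebesgue measure in $(\boldsymbol\xi_1,\dots,\boldsymbol\xi_{q-1},\mathbf z)$, restricted to $\mathcal U$. ∎

The measures $\pi_l$ are unknown, so we use a weight that cancels the leading term of (4.2). Let $\kappa\ge4$. Choose a smooth $\omega_0$ supported in $(1,2)$ such that
$$\int\omega_0(s)s^{\kappa/2-1}ds=0,\qquad\int\omega_0'(s)s^{\kappa/2-1}ds=1. \tag{4.3}$$
This is possible because $s^{\kappa/2-1}$ and its derivative are linearly independent.

For $\kappa\ge5$, let $\mathcal S=\{\zeta^{-2/(\kappa+2)}\}$. For $\kappa=4$, let $\mathcal S$ consist of the powers of two in $[\zeta^{-0.45},\zeta^{-0.4}]$. Fix a smooth nonzero $\chi\ge0$ supported in the interior of $\mathcal U$, with $\chi=1$ if $q=1$. Put
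$$\omega(s)=\sum_{h\in\mathcal S}h^{-1}\omega_0(s/h),\qquad \Phi(M)=\chi(\gamma)\,\omega(s)\,\mathbf v\mathbf v^T,\qquad \Psi(X)=\sum_{l=1}^\zeta\Phi(W_l-X),$$
where $\Phi=0$ if $M'$ is not positive definite.

> **Algorithm 4.1: Rate-optimal consensus**
>
> **Input:** $W_1,\dots,W_\zeta$ and $k$. **Output:** an estimate $\hat\Theta$.
>
> 1. Among the symmetric $X$ with $X\preceq W_l$ for all $l$, let $\hat\Theta_0$ maximize the average of $\mathbf v^TX\mathbf v$ over $\|\mathbf v'\|\le1$. For $q=1$, this is $\min_ld_l$.
> 2. If $\kappa\le3$, return $\hat\Theta_0$.
> 3. Otherwise, return a minimizer of $\|\Psi\|$ in the closed ball of radius $r_\zeta=\zeta^{-2/\kappa}\log\zeta$ around $\hat\Theta_0$.

**Proposition 4.3.** *Uniformly over $\mathcal A$, $\|\hat\Theta_0-\Theta\|=O_P(\zeta^{-2/\kappa})$ and $\|\hat\Theta-\Theta\|=O_P(\rho_\kappa)$.*

*Proof.* The matrix $\Theta$ is feasible in step 1. Hence, $X=\hat\Theta_0-\Theta$ satisfies $X\preceq M_l$ for all $l$, and the average of $\mathbf v^TX\mathbf v$ is non-negative.

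A nonzero polynomial with non-negative average is positive somewhere. By compactness, there are finitely many fixed balls in $\{\|\mathbf v'\|\le1\}$ such that every $X$ with non-negative average satisfies $\mathbf v^TX\mathbf v\ge c\|X\|$ throughout one of them. Fix $K$. By (4.2), for large $\zeta$ and outside an event of probability $Ce^{-cK^{\kappa/2}}$, each of these balls contains some $\mathbf v_l'$ with $s_l\le K\zeta^{-2/\kappa}$. For a suitable such $l$,
$$c\|X\|\le\mathbf v_l^TX\mathbf v_l\le s_l\le K\zeta^{-2/\kappa}.$$
This proves the first claim, and also the second when $\kappa\le3$.

Let $\kappa\ge4$. Let $h_-$ and $h_+$ be the smallest and largest elements of $\mathcal S$, and put $N=\zeta\sum_{h\in\mathcal S}h^{\kappa/2-2}$. The definitions give
$$N\asymp\rho_\kappa^{-2},\qquad h_+^{3/2}=O(\rho_\kappa),\qquad \rho_\kappa+r_\zeta=o(h_-). \tag{4.4}$$
The summands of $\omega$ have disjoint supports. By (4.2) and (4.3), $\Psi(\Theta)$ has mean $O(Nh_+^{3/2})$ and variance $O(N)$. Therefore,
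$$\Psi(\Theta)=O_P(N\rho_\kappa). \tag{4.5}$$

Next,
$$-D\Psi(\Theta)[X]=\sum_l\chi(\gamma_l)\,\omega'(s_l)\,(\mathbf v_l^TX\mathbf v_l)\,\mathbf v_l\mathbf v_l^T+O\Big(\|X\|\sum_l\mathbf 1_{\gamma_l\in\mathcal U}|\omega(s_l)|\Big).$$
The last sum has mean $O(Nh_+)=o(N)$. As an operator acting on $X$, the first sum has variance $O(N/h_-^2)=o(N^2)$ and mean $N(\mathcal B+o(1))$, where
$$\langle X,\mathcal BX\rangle=\frac1\zeta\sum_l\int\chi\,(\mathbf v^TX\mathbf v)^2d\pi_l\ge c\|X\|^2 .$$

On the ball of radius $2r_\zeta$ around $\Theta$, the second derivative of $\Psi$ is at most
$$C\sum_ls_l^{-3}\,\mathbf 1\{\gamma_l\in\mathcal U,\ h_-/2\le s_l\le3h_+\}.$$
This has mean $O(N/h_-)$. By (4.4), $D\Psi=-N(\mathcal B+o_P(1))$ uniformly on that ball. With probability tending to one, every $X$ in the ball then satisfies
$$\|\Psi(X)-\Psi(\Theta)\|\ge cN\|X-\Theta\|. \tag{4.6}$$
Also with probability tending to one, $\Theta$ is a candidate in step 3. In that case, $\hat\Theta$ lies in the ball and $\|\Psi(\hat\Theta)\|\le\|\Psi(\Theta)\|$. Equations (4.5) and (4.6) complete the proof. ∎

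*Proof of Theorem 2.1.* Propositions 3.3 and 4.3 give all the upper bounds, and Proposition 3.2 gives the lower bound in (a). For $q=1$, (4.2) implies $P(\min_ld_l-\Delta\le x\zeta^{-2/k})\le Cx^{k/2}$ for $0<x\le1$. Together with Proposition 4.3, this gives the exact order of the minimum.

For the remaining lower bounds, take $\boldsymbol\theta_0=\dots=\boldsymbol\theta_{q-1}$ and $\|\boldsymbol\theta_q-\boldsymbol\theta_{q-1}\|^2=\Delta\in\{0,\delta\}$. Use zero drift until $t_{q-1}$. In each view, decompose $\boldsymbol\xi_q=\mathbf z+\mathbf y$ as in Proposition 4.2. Then $W_l$ is a fixed function of
$$(\boldsymbol\xi_1,\dots,\boldsymbol\xi_{q-1},\mathbf z)\qquad\text{and}\qquad\Delta+\|\mathbf y\|^2. \tag{4.7}$$

For (b), choose at time $t_{q-1}$ an orthonormal basis of the complement, measurably in the past. In the last interval, drive the $\kappa$ coordinates of the displacement in this basis by one of the two drifts of Proposition 3.2, with $\kappa$ in place of $k$. Use zero drift in the other directions. If the construction is made with the bound $a_{\max}/\sqrt k$, both processes belong to $\mathcal A$. The first item of (4.7) has the same law for both and is independent of the second. Hence, $H^2\le1/(4\zeta)$ for $\delta=\eta\rho_\kappa$.

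For (c), keep the drift zero. The two items of (4.7) are independent, and $\|\mathbf y\|^2$ is chi-square with $\kappa$ degrees of freedom. By (3.5), $H^2\le1/(4\zeta)$ for $\delta=\eta\min(\rho_\kappa,\zeta^{-1/2})$. ∎

For pairs, the same algorithm tolerates non-linear views. Let $D_l=\Delta+\|\boldsymbol\xi_{1,l}\|^2$, and assume that
$$|d_l-D_l|\le\Lambda\min(d_l,D_l)^2\qquad\text{for all }l. \tag{4.8}$$
This holds for uniformly bi-Lipschitz diffeomorphisms with uniformly bounded derivatives of orders two and three. Indeed, $d_l\asymp D_l$ for such maps, and the expansion of [2] gives $d_l=D_l+O(D_l^2)$.

**Proposition 4.4.** *Let $q=1$ and assume (4.8) with a fixed $\Lambda$. Algorithm 4.1, applied to $d_1,\dots,d_\zeta$, has error $O_P(\rho_k+\Delta^2)$ uniformly over $\mathcal A$.*

*Proof.* By (4.8), $|\min d_l-\min D_l|\le\Lambda(\min D_l)^2$. The error after step 1 is therefore at most $2\Lambda\Delta^2+O_P(\zeta^{-2/k})$. This suffices if $k\le3$. It also suffices if $\Lambda\Delta^2\ge r_\zeta/4$, since step 3 moves the estimate by at most $r_\zeta$.

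Otherwise, $\Delta$ is a candidate in step 3 with probability tending to one. Let $\Psi$ be computed from the $D_l$, and $\tilde\Psi$ from the $d_l$. A view contributes to either function on the search interval only if $\min(d_l,D_l)\le\Delta+3h_+$. For such a view,
$$|d_l-D_l|\le e:=\Lambda(\Delta+3h_+)^2=o(h_-).$$
On the search interval, it follows that
$$\sup|\tilde\Psi-\Psi|\le Ce\sum_ls_l^{-2}\,\mathbf 1\{h_-/2\le s_l\le3h_+\}=O_P(eN).$$
Equations (4.5) and (4.6) now bound the error by $O_P(\rho_k+e)$. Finally, $h_+^2=o(\rho_k)$. ∎

## 5 Examples

### 5.1 Curved Views: Example I

The term $\Delta^2$ in Proposition 4.4 cannot be removed. Let every view apply a map $\sigma$ to the first coordinate of $\boldsymbol\theta$ and leave the other coordinates unchanged. Take $\sigma(x)=x+\epsilon x^3\chi(x)$, where $\chi$ is an even cutoff equal to one near $0$. For small $\epsilon$, (4.8) holds with $\Lambda=O(\epsilon)$.

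For $\boldsymbol\theta_1=-\boldsymbol\theta_0=(x,0,\dots,0)$ and small $x$, we have $\Delta=4x^2$ and
$$d_l=\frac{4\sigma(x)^2}{\sigma'(x)^2}+\|\boldsymbol\xi_{1,l}\|^2=\Delta-\epsilon\Delta^2+O(\Delta^3)+\|\boldsymbol\xi_{1,l}\|^2 .$$
Identity views with a different consensus produce exactly the same distances. Thus, under (4.8) with $\Lambda>0$, the optimal worst-case error over $\Delta\le\Delta_{\max}$ has order $\rho_k+\Delta_{\max}^2$ for small $\Delta_{\max}$.

### 5.2 Raw Samples and a Random Consensus: Example II

The lower bound for pairs persists if the rule receives $\mathbf x_{0,l},\mathbf x_{1,l},C_{0,l},C_{1,l}$ and the maps are unknown. Take $\boldsymbol\theta_0=0$ in the construction of Section 3, and draw the $\mathbf f_l$ independently and uniformly from the orthogonal group. Then $\mathbf x_{0,l}=0$, both covariances equal $I$, and $\mathbf x_{1,l}$ is $\sqrt{d_l}$ times an independent uniform unit vector. These data carry no information beyond $d_l$.

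The bound for rules also persists if the consensus is an independent Brownian motion. Let $f$ be the density of $\Delta$. The two drifts in Proposition 3.2 do not depend on $\Delta_0$. We may therefore integrate the two-point bound against $\min(f(\Delta_0),f(\Delta_0+\delta))\,d\Delta_0$, whose mass tends to one. Under one of the drifts, the error is at least $\delta/2$ with probability at least $1/4-o(1)$.

### 5.3 The Number of Views: Example III

Approximating the affinity $e^{-\Delta/\varepsilon}$ within a fixed factor is equivalent to estimating $\Delta$ within $O(\varepsilon)$. For affine views and $k\ge6$, Theorem 2.1 gives the following orders for the necessary and sufficient number of views as $\varepsilon\to0$.

| Rule | Common drift | Adapted drift |
|---|---|---|
| Minimum over the views [1] | $\varepsilon^{-k/2}$ | $\varepsilon^{-k/2}$ |
| Best rule for a pair | $\varepsilon^{-(k+2)/3}$ | $\varepsilon^{-(k+2)/3}$ |
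| Best rule for the affinities in a triple | $\varepsilon^{-2}$ | $\varepsilon^{-(k+1)/3}$ |

## 6 Conclusions

For affine views, the minimum over the views is rate-optimal when the interference has dimension at most three. In higher dimensions it can be improved to $\rho_k$, and no function of the per-view distances of a pair does better in the worst case. Fusing more samples lowers the effective dimension by one per sample under adapted drifts. For independent and identically distributed coordinates, a third sample already gives error $O_P(\zeta^{-1/2})$ in every dimension.

Two cases are not settled here. For $k\ge5$, the common-drift lower bound starts the interference from a fixed point at $t_0$, and the rate may improve if it must have diffused before $t_0$. This restriction is immaterial for $\mathcal A$, where the drift may depend on the displacement since $t_0$. Also, for $q\ge2$ and $k-q\ge4$, Theorem 2.1 only brackets the rate when the coordinates have different time-homogeneous drifts.
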